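# A One-to-One Piecewise Linear Description of the Optimal Solution Set of a Linear Programming Problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Kantor's normal form describes the nonnegative solutions of a homogeneous linear system by a short piecewise linear substitution, which is one-to-one and preserves volume. We obtain a piecewise linear description of the entire optimal solution set of a linear programming problem with arbitrary real data. Let the problem have $N$ nonnegative variables, and let its optimal set have dimension $d\ge1$. We construct a bijection from a product of $d$ segments and half-lines onto this set that is evaluated by $O(Nd\log 2N)$ additions, multiplications by constants, and maxima. For $N>2d\ge4$ this is best possible in the worst case, up to the logarithm. With a number of operations polynomial in $N$ and $1/\varepsilon$, the bijection can also be made to multiply all volumes by the same constant, up to a factor $e^{\pm\varepsilon}$. For $\varepsilon=0$, a formula with rational constants may need exponentially many digits.

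## 1. INTRODUCTION

This paper is concerned with two questions. Let $V$ be the set of optimal solutions of a linear programming problem (LPP) with $N$ nonnegative variables, and let $d=\dim V\ge1$. Is there a short piecewise linear formula in $d$ independent parameters that produces each optimal solution exactly once? Can the formula be chosen to spread the parameters evenly over $V$?

For the cone of nonnegative solutions of a homogeneous system, both questions are settled by Kantor [8, Theorem 1]. His normal form gives the variables one after another as $x_t=u_t+\max(0,D_t)$, where $u_t\ge0$ is arbitrary and $D_t$ is a maximum of linear forms in the variables already found. This substitution is triangular with unit diagonal, so it preserves volume. For a general LPP, however, [8, Theorem 2] describes in this way only the cone of directions at an optimal vertex $a$. The optimal solutions themselves are written as $a+\lambda\tilde x$ with $0\le\lambda\le\lambda(x)$. This expression has a redundant parameter and contains a product of variables, and the bound $\lambda(x)$ requires division.

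We show that, for arbitrary real data, the whole set $V$ is a one-to-one image of a product of $d$ segments and half-lines under a formula with $O(Nd\log 2N)$ linear operations and maxima. With a formula of length polynomial in $N$ and $1/\varepsilon$, the Jacobian can be made constant up to a factor $e^{\pm\varepsilon}$ on all the linear pieces. In both cases the image is exactly $V$.

We first treat bounded polyhedra, constructing the bijection (Section 2) and then correcting its Jacobian (Section 3). The general LPP is reduced to this case in Section 4. In Section 5 we show that the first bound is sharp up to the logarithm when $N>2d\ge4$, and that the second result fails for $\varepsilon=0$ if the constants are to be rational numbers of polynomial size.

The dimension of $V$ and a relative interior point can be found by pivoting [2, 8, 17], by one auxiliary LPP [4], or by interior point methods [14]. Our improvement concerns the description of $V$. Radial bijections between convex bodies are classical and are used in computations [16], but in general they are neither piecewise linear nor close to preserving volume. Homeomorphisms onto feasible sets are approximated by neural networks in [12], and triangular changes of density on a cube are approximated in [20]. Henriques and Pak [6] proved that polytopes of equal dimension and volume are related by a volume-preserving piecewise linear map, with no polynomial bound on its complexity. Exact formulas of polynomial length are known for certain given piecewise linear functions, such as maximum flows [7] and the support function of the matching polytope [18]. Here the function itself has to be found. To my knowledge, no polynomial bound was known for a piecewise linear bijection of a cube onto a general polytope, even without a condition on volume.

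## 2. PARAMETRIZATION OF A BOUNDED POLYHEDRON

DEFINITION 1. A *program* with inputs $u_1,\dots,u_d$ is a finite list of instructions. Each instruction produces a real constant, a constant multiple of an earlier value, the sum of two earlier values, or the maximum of two earlier values. Some values are designated as outputs. The *length* is the number of instructions.

These are the max-affine programs of [7], or equivalently ReLU networks. They can also form minima and absolute values. Every value is a continuous function of the inputs with finitely many affine pieces.

For positive $a,b$ we write $a=e^{\pm\eta}b$ if $|\log(a/b)|\le\eta$.

DEFINITION 2. A *parametrization* of a $d$-dimensional polyhedron $V$ is a program whose output $\Phi$ maps a set $[0,1]^{d-\nu}\times[0,\infty)^\nu$ bijectively onto $V$. It is *$\varepsilon$-uniform* if there is a constant $J>0$ such that every full-dimensional affine piece of $\Phi$ on this set multiplies $d$-dimensional volume by $e^{\pm\varepsilon}J$.

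A parametrization is a homeomorphism, because its inverse is affine on each of finitely many closed polyhedra covering $V$.

Put $C=[-1,1]^d$. For columns we use the norm $\|u\|=\max|u_i|$, and for rows and matrices the corresponding operator norm. The first lemma is the familiar rounding by a large simplex [11].

LEMMA 1. *Let $P$ be a polytope of dimension $d\ge1$ with $n$ facets, and let $\kappa=6d$. In suitable affine coordinates,*

$$P=\{x\in\mathbb R^d: a_jx\le1,\ j=1,\dots,n\},\qquad \kappa^{-1}C\subset P\subset C,\qquad 1\le\|a_j\|\le\kappa. \tag{1}$$

*For rational inequalities these coordinates can be found in polynomial time.*

*Proof.* Choose $d+1$ affinely independent vertices such that no exchange of one vertex more than doubles the volume of their simplex. Then the barycentric coordinates of all points of $P$ are at most 2 in absolute value. Sending the chosen vertices to the origin and the unit vectors, we get $[0,1/d]^d\subset P\subset[-2,2]^d$. Move the origin to the center of the small cube and divide by 3. This gives the inclusions in (1). The first inclusion implies $\|a_j\|\le\kappa$. Since each facet lies in $C$, we also have $\|a_j\|\ge1$.

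For rational data, an exchange that more than doubles the volume is found by linear programming. The volumes involved have polynomial encoding length, so there are polynomially many exchanges. ■

Until the end of Section 3, $P$ has the form (1). For $u\in C$ put

$$\rho=\|u\|,\qquad g=\max_j a_ju,\qquad h=1-\rho+g,$$

$$T=\frac uh,\qquad \sigma=\frac{1-\rho}{h},\qquad s_j=1-a_jT.$$

Since $\rho\le g\le\kappa\rho$, we have

$$1\le h\le\kappa,\qquad \|T\|\le1,\qquad \min_j s_j=\sigma\ge0. \tag{2}$$

Call an interior point of $C$ *generic* if $\rho$, $g$, and all values of the programs under consideration are affine near it. The other points lie on finitely many hyperplanes. Derivatives, denoted by $D$, are taken at generic points. For the continuous functions below, a bound on the derivative at these points is a Lipschitz bound on $C$. Directly from the definitions,

$$Dh\,u=h-1,\qquad \|Dh\|\le2\kappa,\qquad \|DT\|,\|D\sigma\|\le3\kappa,\qquad \|Ds_j\|\le3\kappa^2. \tag{3}$$

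As $u$ moves along a ray from the origin to $\partial C$, the number $g(T)=g/h$ increases strictly from 0 to 1. Hence $T$ maps $C$ bijectively onto $P$. By (3),

$$\det DT=h^{-d}\Bigl(1-\frac{Dh\,u}{h}\Bigr)=h^{-d-1}. \tag{4}$$

In general $T$ is not piecewise linear, and we begin by approximating it. The approximate product below is due to Yarotsky [19]; derivative estimates for it appear in [5].

LEMMA 2. *Let $0<\delta<1$ and $\Lambda=\log(\kappa/\delta)$.*

(I) *A program of length $O(\log(2/\delta))$ computes a function $\mu(t,z)$ such that $\mu(0,z)=0$ and $\mu(t,z)-tz$ is $\delta$-Lipschitz in each variable on $[-2,2]^2$.*

(II) *A program of length $O(nd+d\Lambda+\Lambda^2)$ computes $y:C\to\mathbb R^d$ and $\omega:C\to\mathbb R$ such that $\omega=0$ on $\partial C$ and*

$$\|y-T\|,\quad |\omega-\sigma|,\quad \|Dy-DT\|,\quad \|D\omega-D\sigma\|\ \le\ \delta. \tag{5}$$

*Proof.* (I) Let $W_i$ be the $i$th iterate of $\min(2s,2-2s)$. The function $Q_k(s)=s-\sum_{i=1}^k4^{-i}W_i(s)$ interpolates $s^2$ linearly between the multiples of $2^{-k}$ in $[0,1]$. Thus $Q_k(s)-s^2$ is $2^{-k}$-Lipschitz there. Take the least $k$ with $2^{1-k}\le\delta$ and put

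$$\mu(t,z)=4Q_k(|t+z|/4)-4Q_k(|t-z|/4).$$

(II) Put $\delta_1=\delta/(8\kappa)$. We first approximate $1/h$ as a function of one variable $h\in[1,\kappa]$. Consider the recursion

$$\xi_0=1-h/\kappa,\qquad \pi_0=1/\kappa,\qquad \xi_{k+1}=\xi_k^2,\qquad \pi_{k+1}=\pi_k+\pi_k\xi_k.$$

Then $\pi_k=(1-\xi_k)/h$. Both $\xi_k$ and $\pi_k$ lie in $[0,1]$, and their derivatives are at most $2^{k+1}$ in absolute value. The difference $1/h-\pi_K$ and its derivative are bounded by $(2^K+1)(1-1/\kappa)^{2^K-1}$. This is at most $\delta_1/2$ for some $K=O(\Lambda)$.

Replace each product by the function from (I) with accuracy $\delta_2=8^{-K-2}\delta_1$. Let $E_k$ and $E_k'$ be the largest errors in the values and derivatives after $k\le K$ steps. By induction and the product rule,

$$E_{k+1}\le4E_k+2\delta_2,\qquad E'_{k+1}\le7E_k'+2^{k+2}(E_k+\delta_2),$$

$$E_k\le(4^k-1)\delta_2,\qquad E_k'\le8^{k+1}\delta_2.$$

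In particular, all arguments stay in $[-2,2]$. We obtain a program $R(h)$ of length $O(\Lambda^2)$ such that $R(h)-1/h$ is bounded by $\delta_1$ and is $\delta_1$-Lipschitz.

Now use (I) with accuracy $\delta_1$ and put $y_i=\mu(u_i,R(h))$ and $\omega=\mu(1-\rho,R(h))$. The errors in the values are at most $2\delta_1$. By (3), the errors in the derivatives are at most $(1+2\kappa)\delta_1+(1+4\kappa)\delta_1\le\delta$. ■

The image of $y$ is only close to $P$, and moving a point along its ray exactly onto $\partial P$ would require a division. We avoid this by treating one inequality at a time. The point is moved almost radially, and a correction in a fixed direction makes the change in that one inequality exact.

ALGORITHM *for mapping $C$ onto $P$.* Given $0<\varepsilon\le1$, put

$$\gamma=\frac{\varepsilon}{200\,d\kappa^5},\qquad \beta=\frac{\gamma}{60\,n\kappa^3},\qquad \delta=\frac{\beta^2}{3\kappa},$$

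and take $\mu,y,\omega$ from Lemma 2 with this $\delta$. Let $v_j$ be the column of signs of the entries of $a_j$, divided by $\|a_j\|$. Thus $a_jv_j=1$ and $\|v_j\|\le1$. Start with

$$x^0=(1+\beta^2)y,\qquad \theta=1-(1-\beta)\omega.$$

For $j=1,\dots,n$ compute

$$\begin{aligned}
t_j&=\max(0,\ a_jx^{j-1}-\theta),\\
m_j&=\bigl(\mu(t_j,y_1),\dots,\mu(t_j,y_d)\bigr)^{\mathsf T},\\
x^j&=x^{j-1}-m_j-(t_j-a_jm_j)v_j.
\end{aligned} \tag{6}$$

The output is $F(u)=x^n$.

This is a program of length $O\bigl(nd\log(n/\varepsilon)+\log^2(n/\varepsilon)\bigr)$. If $t_j=0$, then $x^j=x^{j-1}$. If $t_j>0$, then $a_jx^j=\theta$ exactly. For the analysis we write a step as

$$x^{j-1}-x^j=t_jT+r_j,\qquad r_j=q_j+(t_js_j-a_jq_j)v_j,\qquad q_j=m_j-t_jT. \tag{7}$$

LEMMA 3. *At every point of $C$ where $t_j>0$,*

$$s_j\le2\beta,\qquad t_j\le2\beta^2. \tag{8}$$

*Moreover, $F(\partial C)\subset\partial P$.*

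*Proof.* By (2) and (5), for every $i$,

$$a_ix^0-\theta\le(1+\beta^2)(1-s_i)-1+(1-\beta)\sigma+3\kappa\delta\le2\beta^2-\beta s_i. \tag{9}$$

Assume the first assertion for all steps $k<j$. Lemma 2 gives $\|q_k\|\le2\delta t_k$, and hence $\|r_k\|\le3\beta t_k$. There are two kinds of inequalities.

(I) If $s_i\le\frac12$, then $a_i(t_kT+r_k)\ge t_k(\frac12-3\kappa\beta)\ge0$. So none of these steps increases $a_ix$.

(II) If $s_i>\frac12$, these steps change $a_ix$ by at most $4n\kappa\beta^2$ in total. By (9), $a_ix-\theta$ remains at most $2\beta^2-\beta/2+4n\kappa\beta^2$, which is negative.

Thus $t_j>0$ is possible only if $j$ is of the first kind. Then $0<t_j\le2\beta^2-\beta s_j$ by (9), which proves (8). By induction, (I) and (II) apply to all $n$ steps.

Now let $u\in\partial C$, so that $\theta=1$. For $i$ of the first kind, $a_ix^n\le a_ix^i\le1$. For $i$ of the second kind, $a_ix^n<1$. Hence $F(u)\in P$.

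Since $\sigma=0$, some $s_i$ vanishes, and for this $i$ we have $a_ix^0\ge1+\beta^2-2\kappa\delta>1$. Therefore not all the $t_j$ vanish. If $j$ is the last index with $t_j>0$, then $a_jF(u)=a_jx^j=1$. ■

Next we show that the derivatives do not grow in the course of the $n$ steps.

LEMMA 4. *Let $\tau=t_1+\dots+t_n$ and $z=F-(1-\tau)T$. Then $0\le\tau\le\gamma$, and at generic points*

$$\|D\tau\|\le8\kappa^2,\qquad |D\tau\,u|\le\gamma,\qquad \|Dz\|\le\gamma.$$

*Proof.* Put $\tau_j=t_1+\dots+t_j$ and $z_j=x^j-(1-\tau_j)T$. By (8), $\tau_j\le2n\beta^2\le\gamma$. By (7), $z_j=z_{j-1}-r_j$. It suffices to prove by induction that, at a generic point $u$,

$$\|D\tau_j\|\le8\kappa^2,\qquad |D\tau_j\,u|\le\gamma,\qquad \|Dz_j\|\le(33j+1)\kappa^2\beta. \tag{10}$$

For $j=0$ we have $\tau_0=0$ and $\|Dz_0\|\le\delta+4\kappa\beta^2\le\kappa^2\beta$.

If $t_j(u)=0$, then $t_j$ is nonnegative and affine near $u$, so it vanishes near $u$. In this case step $j$ changes nothing.

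Let $t_j(u)>0$. Substituting $x^{j-1}=(1-\tau_{j-1})T+z_{j-1}$ into (6), we obtain, near $u$,

$$\tau_j=(\sigma-s_j)+\zeta,\qquad \zeta=\tau_{j-1}s_j+a_jz_{j-1}+(1-\beta)\omega-\sigma.$$

By (3), (5), (8), and the induction hypothesis,

$$\|D\zeta\|\le16\kappa^2\beta+6n\kappa^2\beta^2+34n\kappa^3\beta+\delta+3\kappa\beta\le55n\kappa^3\beta.$$

Hence $\|D\tau_j\|\le3\kappa+3\kappa^2+1\le8\kappa^2$.

Next, $\sigma-s_j=(a_ju-g)/h$. The numerator is positively homogeneous of degree one, so (3) gives $D(\sigma-s_j)\,u=(\sigma-s_j)/h$. As $0\le\sigma\le s_j\le2\beta$, it follows that

$$|D\tau_j\,u|\le2\beta+55n\kappa^3\beta\le\gamma.$$

Finally, $t_j=\tau_j-\tau_{j-1}$ gives $\|Dt_j\|\le16\kappa^2$. Write $q_j=t_j(y-T)+(m_j-t_jy)$. Lemma 2 and the bound $\|Dy\|\le4\kappa$ give

$$\|Dq_j\|\le(16\kappa^2+1)\delta+(16\kappa^2+4\kappa)\delta\le37\kappa^2\delta.$$

By (7) and (8),

$$\|Dr_j\|\le74\kappa^3\delta+32\kappa^2\beta+6\kappa^2\beta^2\le33\kappa^2\beta.$$

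This proves (10). ■

LEMMA 5. *The map $F$ is a bijection of $C$ onto $P$, and at generic points*

$$\det DF=e^{\pm\varepsilon}h^{-d-1}. \tag{11}$$

*Proof.* Write $F=S+z$, where $S(u)=\lambda(u)u$ and $\lambda=(1-\tau)/h$. By Lemma 4, $1/(2\kappa)\le\lambda\le1$ and $\|D\lambda\|\le10\kappa^2$. So $S$ is $11\kappa^2$-Lipschitz. Also

$$\lambda+D\lambda\,u=\frac{1-\tau-h\,D\tau\,u}{h^2}\ge\frac1{2\kappa^2}. \tag{12}$$

The left side of (12) is the rate at which $S$ stretches the ray through $u$. Hence $S$ multiplies distances on a ray from the origin by at least $1/(2\kappa^2)$. This follows by integration for rays with finitely many nongeneric points, and by continuity for the others.

Take $u,u'\in C$ with $\lambda(u')\le\lambda(u)$, and put $\Delta=\|S(u)-S(u')\|$. The point $u''=\lambda(u')u'/\lambda(u)$ belongs to $C$, and

$$\|u-u''\|=\Delta/\lambda(u)\le2\kappa\Delta.$$

Therefore $\|S(u')-S(u'')\|\le\Delta+22\kappa^3\Delta\le23\kappa^3\Delta$. Since $u'$ and $u''$ lie on one ray, $\|u'-u''\|\le46\kappa^5\Delta$. Thus

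$$\|u-u'\|\le48\kappa^5\,\|S(u)-S(u')\|. \tag{13}$$

The map $z$ is $\gamma$-Lipschitz and $48\kappa^5\gamma<\frac14$. So $F$ is injective.

By invariance of domain, $U=F(\operatorname{int}C)$ is open. It is bounded, and its boundary lies in $F(\partial C)\subset\partial P$. Each component of $\mathbb R^d\setminus\partial P$ is therefore either contained in $U$ or disjoint from it. The only bounded component is $\operatorname{int}P$. Hence $U=\operatorname{int}P$ and $F(C)=P$.

By (12),

$$\det DS=\lambda^{d-1}(\lambda+D\lambda\,u)=h^{-d-1}(1-\tau)^{d-1}(1-\tau-h\,D\tau\,u).$$

By (13), the eigenvalues of $I+(DS)^{-1}Dz$ lie within $48\kappa^5\gamma$ of 1. Consequently $\det DF>0$ and

$$\bigl|\log(h^{d+1}\det DF)\bigr|\le2\bigl((d-1)\gamma+2\kappa\gamma+48d\kappa^5\gamma\bigr)\le\varepsilon.\qquad■$$

Taking $\varepsilon=1$ and adding the affine changes of coordinates, we obtain from Lemmas 1 and 5 the following statement.

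THEOREM 1. *Every polytope in $\mathbb R^d$ of dimension $d\ge1$ with $n$ facets has a parametrization by $[0,1]^d$ of length $O(nd\log n)$, with an absolute implied constant. If the polytope is given by rational inequalities, such a program with rational constants can be constructed in polynomial time.*

## 3. ALMOST UNIFORM PARAMETRIZATION OF A BOUNDED POLYHEDRON

The Jacobian (11) may vary by a factor exponential in $d$. We compensate for it by a preliminary substitution in the cube, which is a piecewise linear version of the triangular map of Knothe [9] and Rosenblatt [15].

For $x\in C$ put

$$f=h^{-d-1},\qquad f_k(x_1,\dots,x_k)=\int_{[-1,1]^{d-k}}f\,dx_{k+1}\cdots dx_d,\qquad \varphi_k=\frac{f_k}{f_{k-1}}.$$

Then $f_d=f$, and $f_0=\operatorname{vol}P$ by (4). Moreover,

$$\int_{-1}^1\varphi_k\,dx_k=1,\qquad \prod_{k=1}^d\varphi_k=\frac f{\operatorname{vol}P},\qquad \tfrac12\kappa^{-d-1}\le\varphi_k\le\tfrac12\kappa^{d+1}. \tag{14}$$

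By (2) and (3), $\log f$ is $L$-Lipschitz with $L=2\kappa(d+1)$. The same then holds for each $\log f_k$.

Fix $0<\eta\le\frac1{16}$, and put $M=\lceil4L/\eta\rceil$, $\xi_i=-1+2i/M$, and $I_i=[\xi_{i-1},\xi_i]$. Then

$$\varphi_k(x)=e^{\pm\eta}\varphi_k(x')\quad\text{whenever}\quad\|x-x'\|\le2/M. \tag{15}$$

A point whose coordinates are among $\xi_0,\dots,\xi_M$ will be called a *grid point*.

We use the following consequence of the theorem of Dyer, Frieze, and Kannan [3]. *Given a polytope by rational inequalities and numbers $\alpha,\alpha'\in(0,1)$, a randomized algorithm finds its volume within a factor $e^{\pm\alpha}$, with probability at least $1-\alpha'$, in time polynomial in the encoding length, $1/\alpha$, and $\log(1/\alpha')$.* Polytopes of volume zero are recognized by linear programming, which also supplies the inner and outer balls required in [3].

In the next proof, fixing the random bits is Adleman's argument [1]. Medians of shifted approximations are used in a similar way in [13].

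LEMMA 6. *For each $k=1,\dots,d$, a program of length polynomial in $n/\eta$ computes a function $\tilde\varphi_k$ such that $\tilde\varphi_k=e^{\pm2\eta}\varphi_k$ at every point of $[-1,1]^k$.*

*Proof.* We first evaluate $\varphi_k$ at grid points. For this purpose round the entries of the $a_j$ to $O(\log(d/\eta))$ binary digits. Since $h\ge1$, this can be done so that $f$, and hence each $f_k$, changes by a factor $e^{\pm\eta/8}$.

Let $0\le k<d$, and fix grid values of $x_1,\dots,x_k$. The cube of the remaining variables splits into at most $2d+1$ polytopes with disjoint interiors, on each of which $\rho$ is affine. On one such polytope $Y=\{w:Bw\le b\}$, the rounded function $h$ has the form $\max_j(\alpha_j+a_j'w)$. Consider the polytope in $\mathbb R^{d+1}$

$$Z=\{(z,s,\zeta):\ s\ge0,\quad Bz\le sb,\quad \alpha_js+a_j'z\le1\ \ (j\le n),\quad 0\le\zeta_i\le s\ \ (i\le k)\}.$$

The substitution $z=sw$ gives

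$$\operatorname{vol}Z=\int_Y\int_0^{1/h}s^{d}\,ds\,dw=\frac1{d+1}\int_Yh^{-d-1}\,dw.$$

Thus $f_k$ is, up to the rounding error, $d+1$ times a sum of at most $2d+1$ volumes of rational polytopes. The function $f_d$ is evaluated directly.

Apply the volume algorithm with $\alpha=\eta/8$. In view of the bounds in (14), we get a randomized algorithm that takes $k$ and a grid point and returns a binary fraction $e^{\pm\eta}\varphi_k$. We can make its failure probability at most $1/(4d(M+1)^d)$ while keeping its running time polynomial in $n/\eta$. With probability at least $\frac34$, one string of random bits is then good for all $k$ and all grid points.

Fix such a string. For each $k$ the algorithm becomes a Boolean circuit of polynomial size, whose inputs we take to be the indices of the grid coordinates in unary. Replace its gates by $\min$, $\max$, and $1-x$, and add the output bits with their binary weights. This gives a program that is correct on these inputs of zeros and ones.

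Now consider an arbitrary point of $[-1,1]^k$. Divide each $I_i$ into $2k+1$ equal parts, and take $2k+1$ copies of the program. In copy $r$, compute for each coordinate $x_l$ and each $i$ the continuous function of $x_l$ that is 0 to the left of the $r$th part of $I_i$, is 1 to the right of it, and is affine on it. Use these numbers as the inputs of copy $r$.

Unless $x_l$ is interior to the $r$th part of some $I_i$, its $M$ numbers form the unary code of an index $m$ with $|x_l-\xi_m|\le2/M$. Each coordinate therefore spoils at most one copy. By (15), at least $k+1$ copies return $e^{\pm2\eta}\varphi_k(x)$. The median of all $2k+1$ outputs satisfies the same estimate, and it is computed by sorting with $O(k^2)$ maxima and minima. ■

Lemma 6 says nothing about the derivatives of $\tilde\varphi_k$. They will not be needed, because they do not enter the determinant of a triangular map.

LEMMA 7. *A program of length polynomial in $n/\eta$ computes a bijection $G:[0,1]^d\to C$ such that, almost everywhere,*

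$$\det DG(u)=e^{\pm8d\eta}\,\frac{\operatorname{vol}P}{f(G(u))}. \tag{16}$$

*Proof.* We compute the coordinates of $x=G(u)$ in order. Suppose that $x'=(x_1,\dots,x_{k-1})$ is known, and put

$$\ell_i=\frac2M\,\tilde\varphi_k(x',\xi_i),\qquad c_0=0,\qquad c_i=\ell_1+\dots+\ell_i\quad(i=1,\dots,M).$$

By Lemma 6 and (15),

$$\ell_i=e^{\pm3\eta}\,\frac2M\,\varphi_k(x',\xi)\quad\text{for all }\xi\in I_i. \tag{17}$$

Hence $c_M=e^{\pm3\eta}$ by (14), and all the $\ell_i$ lie between $\ell_*=\kappa^{-d-1}/(2M)$ and 2.

We need a program that stretches a segment of variable length onto $[0,1]$. Let $b_r=2(1+\eta)^{-r}$ for $r=0,\dots,K$, where $K$ is the least index with $b_K\le\ell_*$. This index is polynomial in $d/\eta$. Put

$$\chi(v,\ell)=\max_{0\le r\le K}\ \min\Bigl(\frac v{b_r},\ 1-\frac{\ell-v}{b_r}\Bigr).$$

The first term of the minimum is at most the second exactly when $b_r\ge\ell$. So for $b_{r+1}\le\ell\le b_r$ and $0\le v\le\ell$,

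$$\chi(v,\ell)=\max\Bigl(\frac v{b_r},\ 1-\frac{\ell-v}{b_{r+1}}\Bigr).$$

Thus $\chi(\cdot,\ell)$ maps $[0,\ell]$ increasingly onto $[0,1]$, with slopes $e^{\pm\eta}/\ell$.

Let $A=1+4\eta$, so that $e^{3\eta}\le A\le e^{4\eta}$. The function

$$v=\max\bigl(u_k/A,\ c_M+A(u_k-1)\bigr)$$

maps $[0,1]$ increasingly onto $[0,c_M]$, with slopes $e^{\pm4\eta}$. Define

$$x_k=-1+\frac2M\sum_{i=1}^M\chi\Bigl(\min\bigl(\ell_i,\max(0,v-c_{i-1})\bigr),\ \ell_i\Bigr).$$

For fixed $x'$, as $v$ runs over $[c_{i-1},c_i]$, only the $i$th summand changes, and $x_k$ runs over $I_i$. So $u_k\mapsto x_k$ is an increasing bijection of $[0,1]$ onto $[-1,1]$. By (17) its slopes are $e^{\pm8\eta}/\varphi_k(x',x_k)$.

It follows that $G$ is a bijection and that $DG$ is triangular with these slopes on its diagonal. Now (16) follows from (14). ■

Take $\eta=\varepsilon/(16d)$, and construct $F$ with $\varepsilon/2$ in place of $\varepsilon$. The pieces of $G$ are nonsingular, so $G(u)$ is generic for almost all $u$. Multiplying (11) and (16), we get

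$$\det D(F\circ G)=e^{\pm\varepsilon}\operatorname{vol}P$$

almost everywhere, and hence on every full-dimensional piece. The only random choice in the construction was the string of bits in Lemma 6. We have proved

THEOREM 2. *Let $0<\varepsilon\le1$. Every polytope in $\mathbb R^d$ of dimension $d\ge1$ with $n$ facets has an $\varepsilon$-uniform parametrization by $[0,1]^d$ whose length is bounded by a fixed polynomial in $n/\varepsilon$. For rational inequalities and rational $\varepsilon$, a randomized algorithm constructs such a program with rational constants, with probability at least $\frac34$, in time polynomial in the encoding length and $1/\varepsilon$.*

## 4. THE SET OF OPTIMAL SOLUTIONS OF AN LPP AND THE NUMBER OF PARAMETERS

Consider an LPP with linear equations in $N$ nonnegative variables. Suppose that its optimal set $V$ has dimension $d\ge1$. Let $\mathcal L$ be the linear space parallel to $\operatorname{aff}V$. Then $V=\operatorname{aff}V\cap\mathbb R^N_+$, and the recession cone of $V$ is $\mathcal K=\mathcal L\cap\mathbb R^N_+$. Put $\nu=\dim\mathcal K$.

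One substitution of the kind used in [8, Lemma 2] accounts for all the unbounded directions.

LEMMA 8. *There are a polytope $Q\subset\mathbb R^{d-\nu}$ of dimension $d-\nu$, given by at most $N$ inequalities, and a program of length $O(Nd)$ that maps $Q\times[0,\infty)^\nu$ bijectively onto $V$ and multiplies all $d$-dimensional volumes by the same constant.*

*Proof.* If $\nu=0$, take affine coordinates on $\operatorname{aff}V$.

Let $\nu\ge1$. Choose $x^*\in V$ and a relative interior point $w_1$ of $\mathcal K$. Let $\mathcal I$ be the set of indices of the positive coordinates of $w_1$. The coordinates outside $\mathcal I$ vanish on $\mathcal K$, and hence on its span. Complete $w_1$ to a basis $w_1,\dots,w_\nu$ of this span, and complete that to a basis of $\mathcal L$ by the columns of a matrix $E$. Every point of $\operatorname{aff}V$ is uniquely of the form

$$x=x^*+Ey+\zeta_1w_1+\dots+\zeta_\nu w_\nu.$$

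The conditions $x_i\ge0$ with $i\notin\mathcal I$ involve only $y$ and define a polyhedron $Q$. The remaining conditions say that

$$\zeta_1\ge H:=\max_{i\in\mathcal I}\frac{-(x^*+Ey+\zeta_2w_2+\dots+\zeta_\nu w_\nu)_i}{(w_1)_i}.$$

The denominators here are constants.

Since $\dim V=d$, we have $\dim Q=d-\nu$. If $y$ is a recession direction of $Q$, then $Ey+\alpha w_1\in\mathcal K$ for large $\alpha$. Hence $Ey$ lies in the span of $\mathcal K$, and $y=0$. So $Q$ is bounded.

For $y\in Q$ and $u\in[0,\infty)^\nu$ put

$$\zeta_k=u_k-u_1\quad(k=2,\dots,\nu),\qquad \zeta_1=u_1+\min(0,\zeta_2,\dots,\zeta_\nu)+H.$$

This is a linear map of determinant one, followed by a shift of one coordinate by a function of the others. It is therefore a volume-preserving bijection of the whole coordinate space. Since $\zeta_1-H=\min_ku_k$, it maps $Q\times[0,\infty)^\nu$ onto the set of coordinates of the points of $V$. ■

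For rational data, $x^*$, $\operatorname{aff}V$, $w_1$, and the span of $\mathcal K$ are found in polynomial time by linear programming [4, 14]. Applying Theorems 1 and 2 to $Q$, when it is not a single point, we obtain the main result.

THEOREM 3. *Let an LPP with $N$ nonnegative variables and arbitrary real data have an optimal set $V$ of dimension $d\ge1$, and let $\nu$ be the dimension of the recession cone of $V$. Then:*

(I) *$V$ has a parametrization by $[0,1]^{d-\nu}\times[0,\infty)^\nu$ of length $O(Nd\log2N)$.*

(II) *For every $0<\varepsilon\le1$, it has an $\varepsilon$-uniform parametrization by the same set, of length polynomial in $N/\varepsilon$.*

(III) *If $\nu=d$, it has a 0-uniform parametrization of length $O(Nd)$.*

*These bounds do not depend on the coefficients of the problem. For rational data, the programs in* (I) *and* (III) *can be constructed in polynomial time. For rational data and rational $\varepsilon$, the program in* (II) *can be constructed with probability at least $\frac34$ in time polynomial in the encoding length and $1/\varepsilon$.*

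The homogeneous systems of [8, Theorem 1] fall under the elementary case (III). The new content of the theorem is the case $\nu<d$, which includes every bounded optimal set with more than one point.

REMARK 1. The numbers of parameters of both kinds can be read from Kantor's normal forms. By [8, Theorem 2], $d=p+s$, where $p,s$ are the parameters of a normal form of the zero system of an optimal basic solution. Now delete from the optimal tableau the constants and the columns with nonzero objective coefficients, but retain all the rows. This homogeneous system describes $\mathcal K$. If its normal form has parameters $p',s'$, then $\nu=p'+s'$ by [8, Lemma 1]. So the number of parameters ranging over a segment is $p+s-p'-s'$.

COROLLARY. *Let $V$ be bounded, of dimension $d\ge1$, and let $0<\varepsilon\le1$. A program of length polynomial in $N/\varepsilon$ turns $d$ independent uniform numbers in $[0,1]$ into an optimal solution $x$, in a one-to-one way, so that*

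$$\Pr(x\in X)=e^{\pm\varepsilon}\,\frac{\operatorname{vol}X}{\operatorname{vol}V}$$

*for every measurable $X\subset V$ of positive $d$-dimensional volume.*

Indeed, apply part (II) with $\varepsilon/2$ and compare the preimages of $X$ and $V$.

REMARK 2. The inverses of our parametrizations are piecewise linear, but we do not claim that they have short programs. The polynomial in part (II) includes the cost of the volume algorithm, and no attempt has been made to keep its degree small.

## 5. LOWER BOUNDS FOR THE SIZE OF A PARAMETRIZATION

PROPOSITION 1. *For $n>d\ge2$ there is a $d$-dimensional polytope with $n$ facets such that every program mapping $[0,1]^d$ onto it has length at least $nd$.*

*Proof.* Take a polytope $P=\{x:a_jx\le1\}$ with $n$ facets. After a small perturbation, its $nd$ coefficients are algebraically independent over $\mathbb Q$.

Let $\mathbb F$ be the field generated by the constants of the program. The cube is a finite union of polytopes defined over $\mathbb F$, on each of which the program is an affine map over $\mathbb F$. Hence $P$ is the convex hull of finitely many points of $\mathbb F^d$, and all the $a_j$ have entries in $\mathbb F$. Comparing transcendence degrees, we see that there are at least $nd$ constants. Each instruction contains at most one. ■

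Translate this polytope into the nonnegative orthant by a rational vector, add slack variables, and take the zero objective. This gives an LPP with $N=n+d$ variables, for which the same proof requires $(N-d)d>Nd/2$ instructions. So for $N>2d\ge4$, part (I) of Theorem 3 is sharp up to the logarithm.

Finally, the tolerance in part (II) cannot be removed if the constants are to be short rational numbers. The proof rests on Lawrence's observation [10] that the volume of a projective image of a cube can have a very long denominator. We include the calculation.

PROPOSITION 2. *Let*

$$P_d=\Bigl\{x\in\mathbb R^d:\ x\ge0,\quad x_i+\sum_{j=1}^d2^{j-1}x_j\le1,\ \ i=1,\dots,d\Bigr\}.$$

*In every 0-uniform parametrization of $P_d$ with rational constants, the constants have $\Omega(2^d)$ binary digits in total.*

*Proof.* Let $d\ge2$ and $a=(1,2,\dots,2^{d-1})$. The map $u\mapsto u/(1+au)$ takes $[0,1]^d$ bijectively onto $P_d$ and has Jacobian $(1+au)^{-d-1}$. Integrating in each variable in turn, we find

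$$\operatorname{vol}P_d=\frac1{d!\,a_1\cdots a_d}\sum_{v\in\{0,1\}^d}\frac{(-1)^{v_1+\dots+v_d}}{1+av}.$$

The denominators in the sum are $1,2,\dots,2^d$, each occurring once. A prime $p$ with $2^{d-1}<p\le2^d$ divides exactly one of them. Hence $p$ divides the reduced denominator of $\operatorname{vol}P_d$.

The determinant of every full-dimensional piece of a 0-uniform parametrization equals $\pm\operatorname{vol}P_d$. This determinant is a polynomial with integer coefficients in the constants of the program. Therefore each of these primes divides the denominator of some constant. By the prime number theorem, the sum of their logarithms is asymptotic to $2^{d-1}$. ■
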